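# The Price of Removing Early Ascent from In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) can get worse before it gets better. Lin and Lee (2024) proved that the exactly Bayes-optimal predictor shows this *early ascent* when the inputs point to the wrong pretraining task. We determine what it costs any predictor to avoid it. Call a predictor *ascent-free* if its risk never increases with the number of examples, whether or not the task occurs in pretraining. In linear regression, let $\rho$ bound the information that inputs carry about the task, relative to labels. For every prior and every $A>1$, we construct an ascent-free predictor that, given $O_A(1+\rho)\,k$ examples, comes within a factor $A$ of the best $k$-shot pretraining risk among predictors linear in the query. This holds simultaneously for all $k$. A slowdown of order $1+\rho$ is necessary, already for two task groups. The upper bound has no additive error and does not depend on the dimension or the number of groups, so it preserves the exponential rates of task retrieval. It extends to non-linear regression and binary labels, and it has a task-by-task version.

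## 1. Introduction

A pretrained model can use in-context examples to *retrieve* a task it already knows or to *learn* a new one (Pan et al., 2023). Lin and Lee (2024) derived both modes from a pretraining model in which each task group has its own input distribution. Their model also explains why a few examples can be worse than none (Brown et al., 2020; Xie et al., 2022). The inputs first retrieve the wrong group, and the labels correct the mistake later.

That explanation concerns the exact minimizer of the pretraining loss, evaluated on prompts that are very unlikely during pretraining. A nearly optimal predictor could behave differently on those prompts. We therefore ask: *Does low pretraining risk force early ascent? If not, how much of task retrieval must be given up to remove it?*

**A Measure of the Price.** We require the risk to be nonincreasing on every in-context task in a broad class. We then look for the smallest *slowdown* $C$ such that $Ck$ examples suffice to match the optimal $k$-shot pretraining risk within a factor $A$, for all $k\ge0$. No additive error is allowed. This matters because retrieval can make the risk exponentially small in $k$, and an added term of order $1/k$ would erase that advantage.

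**Analysis.** For Gaussian linear regression, the optimal slowdown over priors with information ratio $\rho$ is
$$\Theta_A(1+\rho)\qquad\text{for every }A>1$$
(Theorem 5.2). The upper bound holds for general bounded convex function classes (Theorem 4.1). The lower bound comes from an inequality valid for every predictor (Theorem 5.1).

**Two Kinds of Early Ascent.** The result separates two situations.

- **Removable ascent.** Suppose all pretraining tasks share one input distribution. Then every prior admits an ascent-free predictor within a factor $1+\varepsilon$ of the Bayes risk, at a slowdown that does not depend on the prior.
- **Forced ascent.** Suppose the inputs depend on the task. Then, for any prescribed $A$ and $C$, there is a prior with two equally likely groups under which every predictor meeting that target shows early ascent.

## 2. Related Work

**Explaining ICL via Bayesian Inference.** Xie et al. (2022) describe ICL as implicit Bayesian inference. Garg et al. (2022) and Raventós et al. (2023) study regression tasks with a shared input distribution. Jeon et al. (2024) bound the risk averaged over tasks. The optimal average risk cannot increase with $k$, so it does not reveal ascent on an individual task. Lin and Lee (2024, Theorem 5.2) prove early ascent for the Bayes-optimal predictor with task-dependent inputs. Our lower bound uses their idea of pairing one group's inputs with a conflicting function, and applies it to all predictors.

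**Monotone Learning.** Devroye et al. (1996) asked whether a consistent learner can have monotone risk, and Viering et al. (2019) renewed the question. Mhammedi (2021) obtains fast rates with monotonicity in high probability, or in expectation up to a small error. Pestov (2022) constructs an exactly monotone consistent classifier.

The closest work is that of Bousquet et al. (2022). They make any classifier exactly monotone, at a constant slowdown and an additive cost of $O(\sqrt{\log k/k})$. We borrow their scheme of proposing a candidate, testing it on fresh data, and paying for mistakes with decreasing noise. Their result is distribution-free and efficient, and ours is neither. Our contribution is to remove the additive cost and to find the optimal slowdown.

**Others.** Lemma C.1 is a constrained risk inequality in the spirit of Brown and Low (1996): very small risk at one task forces bias at nearby tasks. Our pairwise test is the standard median-of-means comparison; see Lugosi and Mendelson (2020).

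## 3. Pretraining and In-Context Tasks

### 3.1. Predictors and Risk

Fix a finite measure $\nu$ on the inputs such that $L^2(\nu)$ is separable, and write $\|\cdot\|$ for its norm. Let $\mathcal H\subset L^2(\nu)$ be closed and convex, with diameter at most $D>0$.

A *task* $T$ is a law of $(x,y)$ with $\mathbb Ey^2<\infty$ and input marginal $P_T\ll\nu$. Write $f_T(x)=\mathbb E_T[y\mid x]$, and let $\|\cdot\|_T$ and $\langle\cdot,\cdot\rangle_T$ refer to $L^2(P_T)$.

A predictor $F$, possibly randomized, receives $k$ independent examples $S_k$ and a query $x$, all drawn from $T$. Its risk is
$$R_k(F,T)=\mathbb E\big(F(S_k\oplus x)-f_T(x)\big)^2 .$$
We call $F$ *$\mathcal H$-valued* if $x\mapsto F(S_k\oplus x)$ always belongs to $\mathcal H$.

### 3.2. Assumptions

Fix constants $V,L>0$ and $\kappa\ge1$.

**Assumption 1 (In-Context Tasks).** We have $\mathcal H\subset L^2(P_T)$, and for all $u,v\in\mathcal H$,
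$$\operatorname{Var}_T\big[(y-v(x))^2-(y-u(x))^2\big]\le V\|u-v\|^2 .$$

This allows noiseless labels, shifted inputs, and $f_T\notin\mathcal H$. A predictor is **ascent-free** if $R_{k+1}(F,T)\le R_k(F,T)$ for all $k\ge0$ and all $T$ satisfying Assumption 1.

**Assumption 2 (Pretraining Tasks).** The pretraining tasks form a nonempty set $\Theta$. Each satisfies Assumption 1 and has $f_T\in\mathcal H$. For all $T,T'\in\Theta$:

(a) $\|u-v\|\le\|u-v\|_T\le\kappa\|u-v\|$ for all $u,v\in\mathcal H$;

(b) $\mathrm{KL}(T\,\|\,T')\le\frac L2\|f_T-f_{T'}\|^2$.

The divergence in (b) includes the inputs. Thus $L$ bounds how fast whole examples separate pretraining tasks, while $1/V$ measures how fast labels can compare two functions.

For a prior $\Pi$ on $\Theta$, the pretraining risk is $\bar R_k(F)=\mathbb E_{T\sim\Pi}R_k(F,T)$. Let $B_k$ be its minimum over $\mathcal H$-valued predictors. If all tasks in $\Theta$ share one input distribution, the Bayes predictor is the posterior mean of $f_T$. It lies in $\mathcal H$, so $B_k$ is then the unrestricted Bayes risk.

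### 3.3. Gaussian/Linear Model

Let $\nu=\mathcal N(0,I_d)$ and $\mathcal H=\{\langle w,\cdot\rangle:|w|\le2\}$. For $|\mu|\le1$ and $|w|\le2$, the task $(\mu,w)$ is
$$x\sim\mathcal N(\mu,I_d),\qquad y=\langle w,x\rangle+\mathcal N(0,1).$$
A prior has **information ratio** at most $\rho$ if any two tasks in its support satisfy
$$|\mu-\mu'|^2\le\rho\,|w-w'|^2 .$$
Shared inputs correspond to $\rho=0$. If group $m$ has input mean $\mu_m$ and an arbitrary prior on a set $W_m$ of coefficients, one may take $\rho=\max_{m\ne m'}|\mu_m-\mu_{m'}|^2/\operatorname{dist}(W_m,W_{m'})^2$.

The assumptions hold with
$$D=4,\qquad\kappa=\sqrt2,\qquad L=\rho+2,\qquad V=792.\tag{1}$$
Indeed, $\|\langle w,\cdot\rangle\|_T^2=|w|^2+\langle w,\mu\rangle^2$, and the divergence equals $\frac12|\mu-\mu'|^2+\frac12\|f_T-f_{T'}\|_T^2$. The loss difference is the product of $(u-v)(x)$ and $2y-(u+v)(x)$. These are Gaussian, with second moments at most $2\|u-v\|^2$ and $132$. Cauchy–Schwarz and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$ give $V$. The same $V$ covers noiseless prompts.

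**Remark 3.1.** Two non-linear examples have shared inputs $\nu$ and $\kappa=1$. For all functions bounded by $1$, with noise $\mathcal N(0,\sigma^2)$, take $L=1/\sigma^2$. For binary labels with probabilities in $[p,1-p]$, take $L=2/(p(1-p))$. In both cases, Assumption 1 holds with $V=8b(b+1)$ whenever $dP_T/d\nu\le b$ and $\mathbb E[y^2\mid x]\le b$.

## 4. Removing Early Ascent

### 4.1. Matching the Optimal Pretraining Risk

**Theorem 4.1 (Ascent-Free ICL for Every Prior).** Under Assumption 2, for every $\varepsilon>0$ there is a positive integer
$$C\le c(\varepsilon,\kappa)\,\big(1+L(V+D^2)\big)\tag{2}$$
with the following property. For every prior $\Pi$ on $\Theta$, some ascent-free predictor $G$ satisfies
$$\bar R_{Ck}(G)\le(1+\varepsilon)B_k\qquad\text{for all }k\ge0 .$$

The bound includes the zero-shot case, and it applies however small $B_k$ is.

### 4.2. Keeping Both Operating Modes

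The next result controls each task separately.

**Theorem 4.2 (Task-by-Task Guarantee).** Under Assumption 2, for every $\varepsilon>0$ there is an integer $C$ as in (2) with the following property. For every $\mathcal H$-valued predictor $F$, some ascent-free $G$ satisfies, for all $k\ge0$ and $T\in\Theta$,
$$R_{Ck}(G,T)\le(1+\varepsilon)\sup_{n\ge k}R_n(F,T).\tag{3}$$
Moreover, let $T'$ satisfy Assumptions 1 and 2(a), with $f_{T'}=f_T$ for some $T\in\Theta$. Then
$$R_{Ck}(G,T')\le c'(\kappa)\sup_{n\ge k}\big[R_n(F,T)+R_n(F,T')\big].\tag{4}$$

The supremum in (3) is the smallest nonincreasing curve above the risk of $F$. If $F$ retrieves some tasks of $\Theta$ at an exponential rate and learns the others at a polynomial rate, then so does $G$. Inequality (4) covers misleading prompts, which pair a pretraining function with another group's inputs.

Both theorems are proved in Appendices A–E.

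### 4.3. How the Predictor Works

The predictor holds a current function and replaces it only when fresh labels favor a candidate. It also adds noise to its output, and the decrease of this noise pays for mistaken replacements.

The difficulty is that, for two functions at distance about $k^{-1/2}$, mistaken replacements cost about $1/k$. This can far exceed the risk we must match. Two ideas avoid this cost.

First, each candidate is moved in advance to a *stable* function (Lemma C.2). At every later sample size and for every pretraining task, a stable function is either already accurate enough, or so far off that the errors of the test are small compared with the allowed risk.

Second, updates of the optimal predictor that are too small to test account for only a small fraction of its risk (Lemma E.1). They can be skipped.

## 5. Forced Early Ascent

We now work in the Gaussian/linear model.

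### 5.1. A Lower Bound for Every Predictor

Consider a prior with $|w-\bar w|\le r$ almost surely, for a fixed vector $\bar w$. Let $F^*(x)=\mathbb E[\langle w,x\rangle\mid x]$ be the zero-shot Bayes predictor, and put
$$\bar B=\mathbb E\langle w-\bar w,x\rangle^2,\qquad\beta=\mathbb E\big(F^*(x)-\langle\bar w,x\rangle\big)^2 .$$
Here $\bar B$ is the risk of always guessing $\bar w$, and $\beta$ is the part of it that can be removed using the query alone. For $\lambda>0$, let $T_\lambda$ be the task $(\mu,\;w+\lambda(\bar w-w))$. It keeps the inputs and moves the function toward $\bar w$ or past it.

**Theorem 5.1 (Fast Retrieval Forces Ascent).** Let $k\ge1$ and $0<\lambda\le1/(2r\sqrt k)$. Every predictor $F$ with finite pretraining risks $\bar R_0,\bar R_k$ satisfies
$$\mathbb E_\Pi\big[R_k(F,T_\lambda)-R_0(F,T_\lambda)\big]\ge2\lambda\Big(\bar B-\beta-\sqrt{\beta\bar R_0}-2\sqrt{\bar B\bar R_k}\Big)-\bar R_0 .$$

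Suppose one input says little, so that $\beta\ll\bar B$. Suppose also that $\bar R_0\approx\bar B$ and that $F$ retrieves the task within $k\le1/(4r^2)$ examples, so that $\bar R_k\ll\bar B$. Taking $\lambda=1$ gives an ascent of about $\bar B$, which is the entire gain from retrieval.

### 5.2. The Optimal Slowdown

Let $C^*(\rho,A)$ be the least positive integer $C$ with the following property. In every dimension, every prior with information ratio at most $\rho$ admits an ascent-free $G$ with $\bar R_{Ck}(G)\le A\,B_k$ for all $k\ge0$.

**Theorem 5.2 (Price of Removing Early Ascent).** For every $A>1$ there are constants $c_A,c_A'>0$ such that
$$c_A(1+\rho)\le C^*(\rho,A)\le c_A'(1+\rho)\qquad\text{for all }\rho\ge0 .$$
The lower bound is attained by two equally likely tasks in dimension two. Furthermore, for $0<\varepsilon\le1$,
$$C^*(0,1+\varepsilon)\ge\tfrac1{10}\log_2\tfrac1{16\varepsilon},$$
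and no finite slowdown works for $A=1$.

Both theorems are proved in Appendix F.

## 6. Conclusion

Early ascent can be removed at a slowdown proportional to one plus the information ratio, and in general no faster. With shared inputs, retrieval and learning are both compatible with monotone risk. With sufficiently informative inputs, the mechanism identified by Lin and Lee applies to every nearly optimal predictor.

The upper bounds have three limitations.

1. The predictor is randomized and uses knowledge of the prior or of the reference risks. We make no claim about computation, and the constants are large.
2. Assumption 2 requires a bounded class and an input distribution determined by the function. It excludes the Gaussian tails and the within-group variation of input means in the model of Lin and Lee.
3. With task-dependent inputs, the benchmark is the best $\mathcal H$-valued predictor. In the linear model, this predictor does not use the query as evidence about the task.

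## Appendix A. Notations and a General Proposition

Theorems 4.1 and 4.2 follow from one proposition. Fix $0<\varepsilon\le1/10$, $0<\theta\le1$ and an integer $N_0\ge1$. Put $\delta=\varepsilon/\kappa$, and define
$$n_0=0,\qquad n_i=2^{i-1}\ (i\ge1),\qquad I_i=Ln_i,\qquad\tau_i=\theta/\sqrt{I_i}\quad(\tau_0=\infty).$$

At each *level* $i\ge0$, we are given $\mathcal H$-valued estimators $X_{i,1},\dots,X_{i,N_0}$, computed from the same $n_i$ examples. For $T\in\Theta$, write
$$R_{i,\alpha}(T)=\mathbb E_T\|X_{i,\alpha}-f_T\|_T^2,$$
$$E_i(T)=\max_{\alpha,\alpha'}\mathbb E_T\Big[\|X_{i,\alpha}-X_{i,\alpha'}\|^2\,\mathbf 1\{\|X_{i,\alpha}-X_{i,\alpha'}\|\le\tau_i\}\Big].$$
The allowed risk at level $j$ is
$$s_j(T)^2=\sup_{i\ge j}\max\Big\{\min_\alpha R_{i,\alpha}(T),\ \ \theta^2\max_\alpha R_{i,\alpha}(T),\ \ \delta^{-2}E_i(T)\Big\}.\tag{5}$$
It is finite and nonincreasing in $j$. Below, $O(\varepsilon)$ hides only absolute constants.

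**Proposition A.1.** There are an ascent-free $G$ and an integer $C_0\le c(\varepsilon,\kappa,\theta,N_0)(1+L(V+D^2))$ such that
$$R_n(G,T)\le(1+O(\varepsilon))\,s_j(T)^2\qquad\text{for all }T\in\Theta,\ j\ge0,\ n\ge C_0n_j .$$

The proof uses the constants
$$\omega=\delta\theta^3/4,\qquad\Lambda=4096/\omega^4,\qquad\eta=\delta^2/\Lambda,\qquad\gamma=\varepsilon/12 .$$
They satisfy $\eta\le\omega^2\le\delta^2\le\varepsilon$ and $4\kappa^2\Lambda\le1/\eta$. We also use
$$\psi_j(v)=\inf_{T\in\Theta}\max\{\|v-f_T\|_T,\ s_j(T)\},$$
which is $\kappa$-Lipschitz in $v\in\mathcal H$ and nonincreasing in $j$.

## Appendix B. Proof Tools

We use four standard facts.

- The Donsker–Varadhan inequality: $\mathbb E_PU\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^U$ for bounded $U$.
- Pinsker's inequality: $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$.
- If $U$ is centered and $|U|\le b$, then $\log\mathbb Ee^{\lambda U}\le\frac12\lambda^2e^{\lambda b}\,\mathbb EU^2$ for $\lambda\ge0$.
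- Closed bounded convex subsets of a Hilbert space are weakly compact, and continuous convex functions on them are weakly lower semicontinuous.

**Lemma B.1 (Pairwise Test).** Let $u,v\in\mathcal H$ with $r=\|u-v\|>0$, and let $Q\ge1$ be an integer. There is a test using $Q\lceil30V/(\gamma^2r^2)\rceil$ examples with the following property. For any $T$ satisfying Assumption 1, let $\Delta=\|v-f_T\|_T^2-\|u-f_T\|_T^2$, and let $p$ be the probability that the test accepts $u$. Then:

(a) $p\,(\gamma r^2-\Delta)\le\gamma r^2e^{-Q}$;

(b) if $\Delta\ge3\gamma r^2$, then $1-p\le e^{-Q}$.

*Proof.* Split the examples into $Q$ equal blocks, and average $(y-v(x))^2-(y-u(x))^2$ on each block. Accept if at least half of the averages are at least $2\gamma r^2$.

Each average has mean $\Delta$. Suppose $h=|\Delta-2\gamma r^2|\ge\gamma r^2$. By Chebyshev's inequality, a block deviates by at least $h$ with probability at most $p_0=\gamma^2r^4/(30h^2)$. A decision on the wrong side of $2\gamma r^2$ needs at least $Q/2$ such blocks. Since $4e^2\le30$, its probability is at most
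$$(4p_0)^{Q/2}\le(\gamma r^2/h)\,e^{-Q}.$$
This gives (b). Part (a) is trivial if $\Delta\ge\gamma r^2$, and otherwise follows from $\gamma r^2-\Delta\le h$. ∎

## Appendix C. Stable Functions

### C.1. One Function Serves a Whole Neighborhood

**Lemma C.1.** Let $\mathcal T\subset\Theta$ be a set of tasks whose functions have diameter at most $Z>0$ in $\|\cdot\|$. Suppose some $T_0\in\mathcal T$ satisfies
$$I_i\,s_i(T_0)^2\exp(4I_iZ^2/\delta^2)\le\omega^2.\tag{6}$$
Then some $a\in\mathcal H$ has $\|a-f_T\|_T\le(1+5\varepsilon)s_i(T)$ for all $T\in\mathcal T$.

*Proof.* Drop the index $i$. Fix $T_1\in\mathcal T$ with $s(T_1)\le s(T_0)$. Write $f_1$, $\bar s$ and $\mathbb E_1$ for $f_{T_1}$, $s(T_1)$ and $\mathbb E_{T_1}$.

*Truncation.* Let $Y_\alpha$ be the radial projection of $X_\alpha$ onto the $\|\cdot\|$-ball of radius $2\kappa Z$ about $f_1$. It lies in $\mathcal H$ by convexity. For $T\in\mathcal T$,
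$$\|Y_\alpha-f_T\|_T\le\|X_\alpha-f_T\|_T.\tag{7}$$
To see this, suppose $Y_\alpha\ne X_\alpha$. The function $\|\cdot-f_T\|_T$ is convex along the segment from $f_1$ to $X_\alpha$. It is at most $\kappa Z$ at $f_1$ and at least $2\kappa Z-Z\ge\kappa Z$ at $Y_\alpha$. Hence it does not decrease beyond $Y_\alpha$.

*The means barely depend on the task.* Let $T\in\mathcal T$ and $r=\|f_T-f_1\|\le Z$. We claim that
$$\|\mathbb E_TY_\alpha-\mathbb E_1Y_\alpha\|\le\delta r.\tag{8}$$
If $Ir=0$, the two laws of the examples coincide. Otherwise, take a unit vector $g$ and put $U=\langle g,Y_\alpha-\mathbb E_1Y_\alpha\rangle$. Then $|U|\le4\kappa Z$, and $\mathbb E_1U^2\le\bar s^2/\theta^2$ by (5). Donsker–Varadhan and Assumption 2(b) give
$$\lambda\,\mathbb E_TU\le\tfrac12Ir^2+\tfrac12\lambda^2(\bar s/\theta)^2e^{4\kappa\lambda Z}.$$
Take $\lambda=Ir/\delta$. Using $\kappa\le1/\delta$ and (6), we obtain
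$$\mathbb E_TU\le\frac{\delta r}2+\frac{r\omega^2}{2\delta\theta^2}\le\delta r,$$
which proves (8).

*The means barely depend on the estimator.* Projection onto a ball is nonexpansive. Splitting according to whether $\|X_\alpha-X_{\alpha'}\|\le\tau$, and using (5) and (6),
$$\|\mathbb E_1Y_\alpha-\mathbb E_1Y_{\alpha'}\|\le\mathbb E_1\|X_\alpha-X_{\alpha'}\|\le\delta\bar s+\frac{4\bar s^2\sqrt I}{\theta^3}\le2\delta\bar s.\tag{9}$$

*Conclusion.* Let $\alpha'$ minimize $R_{\alpha'}(T_1)$, and set $a_1=\mathbb E_1Y_{\alpha'}\in\mathcal H$. Then $\|a_1-f_1\|\le\bar s$, so $r\le\|a_1-f_T\|_T+\bar s$. Apply (7)–(9) with the $\alpha$ that minimizes $R_\alpha(T)$. Since $\kappa\delta=\varepsilon$,
$$\|a_1-f_T\|_T\le s(T)+\varepsilon r+2\varepsilon\bar s.$$
Therefore $(1-\varepsilon)\|a_1-f_T\|_T\le s(T)+3\varepsilon\bar s$ for every $T\in\mathcal T$.

Choose a sequence of tasks $T_1$ with $\bar s\to\inf_{\mathcal T}s$, and let $a$ be a weak limit point of the corresponding $a_1$. Then
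$$\|a-f_T\|_T\le\frac{1+3\varepsilon}{1-\varepsilon}\,s(T)\le(1+5\varepsilon)s(T).\qquad∎$$

### C.2. Moving a Candidate to a Stable Function

Call $v\in\mathcal H$ **$j$-stable** if, for every $i\ge j$ and $T\in\Theta$, the distance $t=\|v-f_T\|_T$ satisfies
$$t\le(1+7\varepsilon)s_i(T)\qquad\text{or}\qquad I_i\,s_i(T)^2\,e^{\Lambda I_it^2}\ge\omega^2.\tag{10}$$
A $j$-stable function is also $(j+1)$-stable.

**Lemma C.2.** For each $j$ there is a measurable map $\mathrm{st}_j:\mathcal H\to\mathcal H$ with $j$-stable values such that, for all $c\in\mathcal H$ and $T\in\Theta$,
$$\|\mathrm{st}_j(c)-f_T\|_T\le(1+9\varepsilon)\max\{\|c-f_T\|_T,\ s_j(T)\}.\tag{11}$$

*Proof. Construction.* Put $v_0=c$ and $z_l=4^{1-l}\kappa D/\delta$. Given $v_l$, define
$$\mathcal T_l=\{T\in\Theta:\|f_T-v_l\|\le z_l\},$$
$$K_{l,i}=\{a\in\mathcal H:\|a-f_T\|_T\le(1+5\varepsilon)s_i(T)\text{ for all }T\in\mathcal T_l\},\qquad i\ge j.$$
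The sets $K_{l,i}$ are weakly compact and decrease in $i$. If $K_{l,j}\ne\emptyset$, let $K_l$ be the intersection of the nonempty ones, which is nonempty. Otherwise let $K_l=\emptyset$.

Call step $l$ *active* if $K_l$ has a point within $\frac34\delta z_l$ of $v_l$, and in that case let $v_{l+1}$ be such a point. If the step is inactive, let $v_{l+1}=v_l$. Then $v_l$ converges to some $v\in\mathcal H$, and
$$\|v-v_l\|\le\delta z_l,\qquad\mathcal T_{l+1}\subset\mathcal T_l,\qquad K_{l,i}\subset K_{l+1,i}.$$

*Claim.* If step $l$ is active, $K_{l,i}\ne\emptyset$ and $T\in\mathcal T_l$, then $\|v-f_T\|_T\le(1+7\varepsilon)s_i(T)$.

By induction, $v_{m+1}\in K_{m,i}$ for all $m\ge l$. An active step lands in $K_m\subset K_{m,i}$, and an inactive step stays in $K_{m-1,i}\subset K_{m,i}$. If $T$ belongs to every $\mathcal T_m$, pass to the limit. Otherwise let $m$ be the last index with $T\in\mathcal T_m$. Then
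$$\|v-v_{m+1}\|_T\le\varepsilon z_{m+1}<\varepsilon\|v_{m+1}-f_T\|_T,$$
and the claim follows from $(1+\varepsilon)(1+5\varepsilon)\le1+7\varepsilon$.

*Accuracy.* If no step is active, then $v=c$. Otherwise let $l$ be the first active step, so that $v_l=c$. If $T\in\mathcal T_l$, apply the claim with $i=j$. If $T\notin\mathcal T_l$, then $\|v-c\|_T\le\varepsilon z_l<\varepsilon\|c-f_T\|_T$. In every case, $v$ satisfies (11) with $1+7\varepsilon$ in place of $1+9\varepsilon$.

*Stability.* Suppose both alternatives in (10) fail for some $i\ge j$ and $T$. Then $0<t\le\kappa D$, so some $l$ has
$$4t/\delta\le z_l<16t/\delta.$$
We have $T\in\mathcal T_l$, because $\|f_T-v_l\|\le t+\delta z_l\le z_l$. With $Z=2z_l$ we also have $4Z^2/\delta^2\le\Lambda t^2$. Thus (6) holds with $T_0=T$, and Lemma C.1 gives $K_{l,i}\ne\emptyset$.

Take $a\in K_l\subset K_{l,i}$. Then $\|a-f_T\|\le(1+5\varepsilon)s_i(T)<t$. If step $l$ were inactive, we would have $v_l=v_{l+1}$ and
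$$\|a-v_l\|\le2t+\delta z_{l+1}\le\tfrac34\delta z_l,$$
which makes the step active. So it is active, and the claim gives $t\le(1+7\varepsilon)s_i(T)$. This is a contradiction.

*Measurability.* If $\psi_j(c)=0$, the accuracy bound forces $v=c$, and we set $\mathrm{st}_j(c)=c$. Otherwise, take the first point $c'$ of a fixed dense sequence in $\mathcal H$ with $\|c-c'\|\le\delta\psi_j(c)$. Use the function $v$ constructed once and for all from $c'$. This costs a factor $1+\varepsilon$, and $(1+\varepsilon)(1+7\varepsilon)\le1+9\varepsilon$. ∎

## Appendix D. Proof of Proposition A.1

### D.1. The Predictor

Choose an integer $N_1$ with $(1+\varepsilon)^{-(N_1-1)}\le\varepsilon$, and put $N=N_0N_1$. Let $J=1+\eta^{-1}+\eta^{-1}\log(162N/\eta^3)$, so that
$$\chi e^{-J\chi}\le\frac{\eta^3}{162N}\,e^{-\chi/\eta}\qquad\text{for all }\chi\ge\eta.\tag{12}$$

Start from any $0$-stable function $v_0$. Each level $j\ge1$ has $N$ rounds, with $N_1$ consecutive rounds for each index $\alpha$. Let $j(q)$ be the level of round $q$, with $j(0)=0$. In round $q$, write $j=j(q)$, $I=I_j$ and $v=v_{q-1}$, and proceed as follows.

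1. Compute $c=X_{j,\alpha}$ from $n_j$ fresh examples. Put $u=\mathrm{st}_j(c)$, $r=\|u-v\|$ and $\chi=Ir^2$.
2. If $\chi\le\eta$, set $v_q=v$.
3. Otherwise, run the test of Lemma B.1 on fresh examples with $Q=\lceil J\chi\rceil$. Set $v_q=u$ if it accepts and $v_q=v$ if not.

Every $v_q$ is $j(q)$-stable. When the test is run, it needs at most
$$(J+\eta^{-1})Ir^2\cdot\frac{30V/\gamma^2+D^2}{r^2}\le\Gamma n_j$$
examples, where $\Gamma=\lceil(J+\eta^{-1})(30V/\gamma^2+D^2)L\rceil$. Allot exactly $(1+\Gamma)n_j$ examples to each round of level $j$. Level $j$ is then complete after at most $C_0n_j$ examples, with $C_0=2N(1+\Gamma)$.

Define the noise variance $b_q$ by
$$h_i(v)=\min\{1/I_i,\ I_i\psi_i(v)^4\}\quad(i\ge1),\qquad b_q(v)=\frac{\gamma\eta}{2N}\sum_{q'>q}h_{j(q')}(v).$$
Since $I_i$ doubles at each level, $\sum_{i\ge1}\min\{1/I_i,I_i\psi^4\}\le4\psi^2$ for every $\psi\ge0$. Hence
$$b_q(v)\le\varepsilon\,\psi_{j(q)}(v)^2\quad(q\ge0),\qquad b_q(v)\le\gamma\eta/I_{j(q)}\quad(q\ge1).\tag{13}$$

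If $q$ rounds are complete, $G$ predicts $v_q(x)+\zeta\sqrt{b_q(v_q)}$, where $\zeta$ is an independent uniform sign. Its risk on $T$ is $\mathbb E\Phi_q$, where
$$\Phi_q=\|v_q-f_T\|_T^2+b_q(v_q).$$
Below, $\mathbb E'$ denotes expectation given the earlier rounds and the candidate $c$.

### D.2. Part A: The Risk Never Increases

Let $T$ satisfy Assumption 1. We show that
$$\mathbb E'\Phi_q\le\Phi_{q-1}.\tag{14}$$
This is clear if no test is run, so assume $\chi>\eta$. We first prove
$$I\psi_j(v)^2\ge\tfrac\eta9\,e^{-2\kappa^2\Lambda\chi}.\tag{15}$$
If $\psi_j(v)\ge r/3$, this is immediate. Otherwise, take any $T_1\in\Theta$ with
$$\psi':=\max\{\|v-f_{T_1}\|_{T_1},\ s_j(T_1)\}<r/3.$$
Then $t=\|u-f_{T_1}\|_{T_1}$ satisfies $2s_j(T_1)<2r/3\le t\le\frac43\kappa r$. The first alternative in (10) fails for the $j$-stable function $u$, so $I\psi'^2\ge\omega^2e^{-2\kappa^2\Lambda\chi}$. Taking the infimum over $T_1$ proves (15).

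It follows that $Ih_j(v)\ge(\eta^2/81)e^{-\chi/\eta}$. Also $b_q(u)\le\gamma r^2$ by (13). Lemma B.1(a) and (12) now give
$$\mathbb E'\Phi_q-\Phi_{q-1}\le p(\gamma r^2-\Delta)-\frac{\gamma\eta}{2N}h_j(v)\le\frac\gamma I\Big(\chi e^{-J\chi}-\frac{\eta^3}{162N}e^{-\chi/\eta}\Big)\le0.$$
Thus $G$ is ascent-free.

### D.3. Part B: Accuracy of One Round

Let $T\in\Theta$, and write
$$f=f_T,\qquad s=s_j(T),\qquad t=\|v-f\|_T,\qquad M=(1+9\varepsilon)\max\{\|c-f\|_T,\ s\}.$$
By (11), $\|u-f\|_T\le M$. If $t\le M/(1-\varepsilon)$, both possible values of $v_q$ are within $M/(1-\varepsilon)$ of $f$.

Suppose instead that $t>M/(1-\varepsilon)$. Then $t>(1+7\varepsilon)s$, and stability of $v$ gives
$$Is^2e^{\Lambda It^2}\ge\omega^2.\tag{16}$$
This forces $\Lambda It^2\ge1$, since otherwise the left side is less than $e/\Lambda<\omega^2$.

Next, $\kappa r\ge t-M>\varepsilon t$ and $r\le t+M$, so $\delta t<r\le2t$. Therefore $\chi>\delta^2/\Lambda=\eta$, and the test is run. Moreover $\Lambda It^2\le\chi/\eta$, so (12) and (16) give
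$$t^2e^{-Q}\le\frac{\chi e^{-J\chi}}{\delta^2I}\le\frac{\eta^3}{\delta^2\omega^2}\,s^2\le\varepsilon s^2.\tag{17}$$
The gain satisfies $\Delta\ge t^2-M^2\ge\varepsilon t^2\ge3\gamma r^2$. By Lemma B.1(b), the test rejects with probability at most $e^{-Q}$.

In both cases,
$$\mathbb E'\|v_q-f\|_T^2\le M^2/(1-\varepsilon)^2+\varepsilon s^2.$$
By (13), $b_q(v_q)\le\varepsilon(\|v_q-f\|_T^2+s^2)$. Hence, for a number $A_\varepsilon=1+O(\varepsilon)$,
$$\mathbb E'\Phi_q\le A_\varepsilon\max\{\|c-f\|_T^2,\ s^2\}.\tag{18}$$

### D.4. Part C: Accuracy of One Level

Let $j\ge1$. By (5), some $\alpha$ has $R_{j,\alpha}(T)\le s^2$. Consider its $N_1$ rounds. After the first of them, (18) gives $\mathbb E\Phi_q\le2A_\varepsilon s^2$.

In each later round, the event $\|c-f\|_T^2>(1+\varepsilon)s^2$ is independent of the past and has probability at most $1/(1+\varepsilon)$. Use (14) on this event and (18) on its complement. The positive part of $\mathbb E\Phi_q-A_\varepsilon(1+\varepsilon)s^2$ then shrinks by a factor of at least $1+\varepsilon$ per round. After the $N_1$ rounds,
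$$\mathbb E\Phi_q\le A_\varepsilon(1+2\varepsilon)s^2,$$
and Part A preserves this bound afterward.

For $j=0$, the second alternative in (10) is impossible at $i=0$, because $I_0=0$. So $\|v_0-f\|_T\le(1+7\varepsilon)s_0(T)$, and (13) gives $\Phi_0\le(1+O(\varepsilon))s_0(T)^2$. ∎

## Appendix E. Proofs for Section 4

We take $C=2C_0$ and rescale $\varepsilon$ at the end. For $k\ge1$, let $j$ satisfy $k\le n_j<2k$. For $k=0$, let $j=0$.

### E.1. Proof of Theorem 4.2

Take $N_0=\theta=1$, and let $X_{i,1}$ be the output of $F$ on $n_i$ examples. Then $s_j(T)^2\le\sup_{n\ge k}R_n(F,T)$, and Proposition A.1 gives (3).

For (4) with $j\ge1$, keep the notation of Part B, but draw the examples from $T'$. Suppose $t>2\kappa^2M$. The test is run and (17) holds, since those deductions did not use the law of the examples. Also
$$\|u-f\|_{T'}\le\kappa M\le\tfrac12\|v-f\|_{T'}.$$
So the gain under $T'$ is at least $\frac34\|v-f\|_{T'}^2\ge r^2/3\ge3\gamma r^2$, and Lemma B.1(b) applies. Whatever the value of $t$, we obtain
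$$\mathbb E'\|v_q-f\|_T^2\le4\kappa^4M^2+\varepsilon s^2,\qquad M^2\le4\big(\kappa^2\|c-f\|_{T'}^2+s^2\big).$$
Combine this with $\|v_q-f\|_{T'}\le\kappa\|v_q-f\|_T$, (13) and monotonicity to get (4). For $j=0$, use the bound on $v_0$ from Part C. ∎

### E.2. Small Updates of the Optimal Predictor

Let $m_k$ minimize the strongly convex function $u\mapsto\mathbb E[\|u-f_T\|_T^2\mid S_k]$ over $\mathcal H$. It attains $B_k$, and first-order optimality gives
$$\mathbb E\big[\langle f_T-m_k,\ u-m_k\rangle_T\mid S_k\big]\le0\qquad\text{for all }u\in\mathcal H.\tag{19}$$

**Lemma E.1.** For $k'\le k$ and $\tau>0$,
$$\mathbb E\big[\|m_k-m_{k'}\|^2\,\mathbf 1\{\|m_k-m_{k'}\|\le\tau\}\big]\le2\kappa\tau\sqrt{Lk}\;B_{k'}.$$

*Proof.* Let $W=(m_k-m_{k'})\mathbf 1\{\|m_k-m_{k'}\|\le\tau\}$. Applying (19) with $u=m_k-W$ gives
$$\mathbb E\|W\|^2\le\mathbb E\|W\|_T^2\le\mathbb E\langle f_T-m_{k'},W\rangle_T.$$
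Given $S_{k'}$, let $g(T)$ be the mean of $W$ when the remaining examples come from $T$. The right side equals $\mathbb E\langle f_T-m_{k'},g(T)\rangle_T$.

Let $T'$ be an independent draw from the posterior given $S_{k'}$. Since $m_{k'}+g(T')\in\mathcal H$, (19) at $k'$ gives $\mathbb E\langle f_T-m_{k'},g(T')\rangle_T\le0$. By Pinsker's inequality and $\|W\|\le\tau$,
$$\|g(T)-g(T')\|\le\tau\sqrt{Lk}\,\|f_T-f_{T'}\|.$$
Therefore
$$\mathbb E\|W\|^2\le\kappa\tau\sqrt{Lk}\;\mathbb E\big[\|f_T-m_{k'}\|_T\,\|f_T-f_{T'}\|\big].$$
Cauchy–Schwarz and $\mathbb E\|f_T-f_{T'}\|^2\le4B_{k'}$ finish the proof. ∎

### E.3. Proof of Theorem 4.1

The sequence $B_k$ is nonincreasing. Put $k_0=0$, and let $k_{l+1}$ be the least $k$ with $B_k\le B_{k_l}/(1+\varepsilon)$. Stop if $B_{k_l}=0$ or if no such $k$ exists. Let $l(n)$ be the last index with $k_l\le n$. Then $B_{k_{l(n)}}\le(1+\varepsilon)B_n$.

Write $\hat f_l=m_{k_l}$ and $r_l(T)=\mathbb E_T\|\hat f_l-f_T\|_T^2$. Define the window
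$$\mathcal W_l=\{\alpha\le l:\ B_{k_\alpha}\le B_{k_l}/\varepsilon^2\}.$$
It contains $l$ and has at most $N_0=1+\lceil\log(\varepsilon^{-2})/\log(1+\varepsilon)\rceil$ elements. At level $i$, use the estimators $\hat f_\alpha$ with $\alpha\in\mathcal W_{l(n_i)}$, padded by repetitions.

Whenever $l(n_i)=l$, the last two terms in (5) are at most
$$e_l(T)=\theta^2\sum_{\alpha\in\mathcal W_l}r_\alpha(T)+\delta^{-2}\sum_{\substack{\alpha,\alpha'\in\mathcal W_l\\ \alpha<\alpha'}}\mathbb E_T\Big[\|\hat f_\alpha-\hat f_{\alpha'}\|^2\,\mathbf 1\Big\{\|\hat f_\alpha-\hat f_{\alpha'}\|\le\tfrac{\theta}{\sqrt{Lk_l}}\Big\}\Big].$$
By Lemma E.1,
$$\mathbb E_\Pi e_l\le\big(\theta^2N_0+2\kappa\theta N_0^2/\delta^2\big)B_{k_l}/\varepsilon^2.$$
Choose $\theta$, depending only on $\varepsilon$ and $\kappa$, so that this is at most $\varepsilon^2B_{k_l}$.

Now fix $l=l(n_j)$. For $l'\ge l$, bound $\min_{\alpha\in\mathcal W_{l'}}r_\alpha$ by $r_l$ if $l\in\mathcal W_{l'}$, and by $r_{l'}$ otherwise. This gives
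$$s_j(T)^2\le r_l(T)+\sum_{l'\ge l}e_{l'}(T)+\sum_{l'>l:\ l\notin\mathcal W_{l'}}r_{l'}(T).$$
Every index in the last sum has $B_{k_{l'}}<\varepsilon^2B_{k_l}$. The numbers $B_{k_{l'}}$ decay geometrically, so each sum has prior mean at most $\varepsilon(1+\varepsilon)B_{k_l}$. The right side therefore has prior mean at most
$$(1+3\varepsilon)B_{k_l}\le(1+3\varepsilon)(1+\varepsilon)B_k.$$
Proposition A.1 completes the proof. ∎

## Appendix F. Proofs for Section 5

### F.1. Proof of Theorem 5.1

For $T=(\mu,w)$ and the query $x$, write $f=\langle w,x\rangle$ and $h=\langle\bar w-w,x\rangle$. The target under $T_\lambda$ is $f+\lambda h$. Let $F_0$ and $F_k$ be the predictions with $0$ and $k$ examples.

The law of $(x,F_0)$ is the same under $T$ and $T_\lambda$. Expand both risks and discard $(F_k-f)^2\ge0$ to get
$$R_k(F,T_\lambda)-R_0(F,T_\lambda)\ge2\lambda\,\mathbb E_T[(F_0-f)h]-2\lambda\,\mathbb E_{T_\lambda}[(F_k-f)h]-R_0(F,T).\tag{20}$$

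*The first term.* Average over the prior and write $h=(F^*-f)+(\langle\bar w,x\rangle-F^*)$. Since $F^*=\mathbb E[f\mid x]$,
$$\mathbb E[(F_0-f)(F^*-f)]=\mathbb E(F^*-f)^2=\bar B-\beta.$$
Cauchy–Schwarz then gives $\mathbb E[(F_0-f)h]\ge\bar B-\beta-\sqrt{\beta\bar R_0}$.

*The second term.* Under $T$, we have $h\sim\mathcal N(m,\sigma^2)$ with $|m|,\sigma\le r$. Because $\lambda^2r^2\le1/(4k)$,
$$\mathbb E_Te^{\lambda^2h^2}=(1-2\lambda^2\sigma^2)^{-1/2}\exp\Big(\frac{\lambda^2m^2}{1-2\lambda^2\sigma^2}\Big)\le e^{4\lambda^2r^2}\le e^{1/k}.$$
This quantity is the second moment of the one-example likelihood ratio $dT_\lambda/dT$. The likelihood ratio of $S_k$ thus has second moment at most $e$, and it is independent of the query. Hence
$$\mathbb E_{T_\lambda}[(F_k-f)h]\le\sqrt{e\,R_k(F,T)\,\mathbb E_Th^2}.$$
Its prior mean is at most $2\sqrt{\bar B\bar R_k}$. Substitute both bounds into the prior average of (20). ∎

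### F.2. Proof of Theorem 5.2

**Upper bound.** Apply Theorem 4.1 with the constants in (1).

**Lower bound in $\rho$.** Put $a^2=1/(1000A)$, and fix $k\ge1$ with $4Ae^{-ka^2/2}\le1/400$. Both depend only on $A$. Since $C^*\ge1$, it suffices to rule out every positive integer
$$C\le\rho/(4A^2a^2k).$$
Given such a $C$, put $r=a/\sqrt\rho$. Then $A\le1/(2r\sqrt{Ck})$, and in particular $Ar\le1/2$. Give equal weight to the two tasks
$$\mu_\pm=(\sqrt{1-a^2},\ \pm a),\qquad w_\pm=(\sqrt{1-r^2},\ \pm r).$$
Their information ratio is $\rho$.

With $\bar w=(\sqrt{1-r^2},0)$, we have $\bar B=r^2(1+a^2)$ and $F^*(x)-\langle\bar w,x\rangle=rx_2\tanh(ax_2)$. Hence
$$\beta\le r^2a^2\,\mathbb Ex_2^4\le10a^2r^2\le\bar B/(100A).$$
Guessing $\bar w$ shows that $B_0\le\bar B$. Choosing the group by the sign of the summed second coordinates of the inputs shows that $B_k\le4\bar Be^{-ka^2/2}$.

A predictor meeting the target would therefore have $\bar R_0\le A\bar B$ and $\bar R_{Ck}\le\bar B/400$. Apply Theorem 5.1 with $Ck$ examples and $\lambda=A$. The average ascent is at least
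$$2A\,(0.99-0.1-0.1)\bar B-A\bar B\ge A\bar B/2>0.$$
Both tasks $T_\lambda$ have coefficient norm at most $2$, so they satisfy Assumption 1. The predictor is not ascent-free.

**Lower bound in $\varepsilon$.** Let $0\le\varepsilon\le1$. Take $d=1$, $\mu=0$, and $w=\pm\frac12$ with equal weights. Then $B_0=\frac14$. The Hellinger affinity of one example under the two tasks is $\mathbb Ee^{-x^2/8}=(4/5)^{1/2}$, so the likelihood ratio test gives
$$B_{20}\le\tfrac12(4/5)^{10}\le\tfrac1{16}.$$

Let $G$ be ascent-free with $\bar R_{Ck}(G)\le(1+\varepsilon)B_k$ for all $k$, and let $T_0$ be the task $w=0$. Since $\bar R_0(G)=R_0(G,T_0)+\frac14$, monotonicity gives $R_n(G,T_0)\le\varepsilon/4$ for all $n$.

The likelihood ratio of $n$ examples under $w=\pm\frac12$ against $T_0$ has second moment $(\mathbb Ee^{x^2/4})^n=2^{n/2}$. Expanding the square and applying Cauchy–Schwarz as in F.1,
$$\bar R_n(G)\ge\tfrac14-\tfrac12\sqrt\varepsilon\;2^{n/4}.$$
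At $n=20C$, the left side is at most $\frac18$. Thus $16\varepsilon\,2^{10C}\ge1$. This gives the stated bound for $\varepsilon>0$ and is impossible for $\varepsilon=0$. ∎
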